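\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Enc}{\mathcal{E}}
\newcommand{\Dec}{\mathcal{D}}
\newcommand{\Proc}{\mathcal{P}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\seg}{\mathrm{seg}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Casimir-Preserving Operator Learning:\\
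Finite Element Rigidity and a Multilevel Flow Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incompressible transport conserves every integral $\int\varphi(v)\dd x$ of the transported field $v$. We prove that these invariants, the Casimirs, freeze polynomial finite element spaces. For any $n$-dimensional space of piecewise polynomials on a fixed mesh, in any degree and spatial dimension, there are $n$ polynomial Casimirs whose common level sets are all finite. A time-continuous evolution that conserves them exactly is therefore stationary. Likewise, a continuous operator network with a finite element decoder that conserves them exactly is constant on every connected set of velocity fields. The main step is to show that a complex piecewise polynomial is zero if all its positive powers integrate to zero. This also proves the Factorial Conjecture for homogeneous polynomials. We then replace the linear decoder by a multilevel composition of flows of divergence-free splines, which conserves every Casimir for all weights. With $N$ latent variables, it approximates volume-preserving maps of class $W^{s,\infty}$, for integer $s\ge2$, at the optimal rate $N^{-s/d}$. This rate is proved for bounded families of periodic or interior-supported maps that contain the identity and depend continuously on an input in a compact convex set.
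\end{abstract}

\section{Introduction}

Operator learning replaces a solver for a partial differential equation by a trained map between function spaces. Such a map is easier to trust when the laws of the physical system hold by construction. Bouziani and Boull\'e \cite{BB} proposed a general way to arrange this. Their \emph{structure-preserving operator networks} (SPONs) end with a finite element (FE) decoder, so every output has the properties built into the FE space. This handles linear constraints such as Dirichlet conditions. Conservation laws are also among their stated aims, and it is natural to ask whether a well-chosen space and processor can enforce the nonlinear ones.

The basic test is incompressible transport,
\begin{equation}\label{eq:transport}
\partial_t v+f\cdot\nabla v=0,\qquad \nabla\cdot f=0\quad\text{in }\Omega,
\end{equation}
with no flux through the boundary. It governs passive tracers, the vorticity of a two-dimensional ideal fluid, and the phase-space density of a collisionless plasma. Its solutions are rearrangements of their initial data, so they conserve all the \emph{Casimirs}
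\[
C_\varphi(v)=\int_\Omega\varphi(v(x))\dd x .
\]
Mesh-based schemes usually conserve the linear and quadratic ones at most, although higher Casimirs affect long-time statistics \cite{AM}.

It is widely expected that a mesh cannot do justice to all of them, but finite dimensionality alone does not explain this. Zeitlin's matrix model of fluid flow conserves a complete family of discrete Casimirs and still has rich dynamics \cite{Zeitlin}. Even spaces of polynomials on a ball contain large continuous families of rearrangements. One could therefore hope that a special mesh, a high degree, or a learned processor confined to special states would allow exact conservation.

We prove that this never happens for piecewise polynomials on a fixed mesh. We then show that a different decoder gives exact conservation at the optimal order of accuracy.

\paragraph{Main contributions.}
\begin{enumerate}
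\item We prove that every $n$-dimensional polynomial FE space has $n$ Casimirs that determine each of its elements up to finitely many choices (Theorem~\ref{thm:rigid}). There is no assumption on the degree, the dimension, the shape regularity of the mesh, or the continuity between cells, and no state is excluded. Exact conservation then forces continuous FE evolutions, and continuous networks on connected input sets, to be constant (Corollary~\ref{cor:nogo}).
\item We solve the moment problem behind this result: a complex piecewise polynomial whose positive powers all have integral zero must vanish (Theorem~\ref{thm:moments}). The case of one simplex is the homogeneous case of the Factorial Conjecture \cite{EWZ}.
\item We construct a multilevel decoder that preserves volume, and hence all Casimirs, for every latent vector. It attains the optimal rate $N^{-s/d}$ for bounded families of $W^{s,\infty}$ flow maps, $s\geq2$, that are periodic or supported in the interior. The family must contain the identity and be continuously parametrized by a compact convex set (Theorem~\ref{thm:approx}).
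\end{enumerate}

\section{Background and Related Work}

\paragraph{Conservative discretizations.}
Arakawa's scheme conserves energy and enstrophy \cite{Arakawa}, and McLachlan constructed discretizations with a prescribed finite list of integrals \cite{McLachlan}. Zeitlin's model replaces functions by matrices and Casimirs by traces of powers \cite{Zeitlin,MV}. Lax approximated measure-preserving maps by permutations of cells \cite{Lax}. These conserve every Casimir of a piecewise constant field, but they depend discontinuously on the map. Corollary~\ref{cor:nogo} shows that such discontinuity is unavoidable in every degree.

\paragraph{Vanishing moments.}
Duistermaat and van der Kallen characterized the Laurent polynomials whose powers have zero mean on a torus \cite{DK}. For polynomials on an interval, the moment problem was solved by monodromy methods \cite{PM,FPYZ}, and \cite{FPYZ} also studies it in several variables. The Factorial Conjecture was posed in \cite{EWZ} and proved for homogeneous polynomials in two variables in \cite{LS}. We know of no earlier proof of Theorem~\ref{thm:moments} for general polynomials in dimension $d\ge2$. We borrow from \cite{DK,PM} the analytic continuation of the moment generating function. The additional difficulty for $d\geq2$ comes from cycles that escape to infinity, which we control by a Galois action. This step is in the spirit of Ayoub's theorem that functional relations between periods have a geometric origin \cite{Ayoub}, although we do not use that theorem.

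\paragraph{Flow-based architectures.}
Taylor, Bihlo, and Nave learn evolution operators through a diffeomorphism that acts on the field by composition \cite{TBN}. Flows of divergence-conforming splines are used in image registration \cite{Fidon}, and measure-preserving maps are approximated in $L^p$ by neural flows in \cite{GR}. Our decoder combines the first two ideas. What we add is the multilevel structure and the optimal error estimate. The proof is an iteration of Nash--Moser type \cite{Hormander} on the spline de Rham complex \cite{BRSV}.

\section{Method}

Following \cite{BB}, we consider networks $\cS_\theta=\Dec\circ\Proc_\theta\circ\Enc$. The encoder $\Enc$ returns the degrees of freedom of the input, $\Proc_\theta$ is a continuous learnable map, and $\Dec$ is the decoder. In a SPON, $\Dec$ is the linear expansion in a basis of an FE space.

\subsection{Rigidity of finite element spaces}

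Let $d\ge1$ and let $T\subset\R^d$ be the standard simplex. A \emph{mesh} of $\Omega\subset\R^d$ is a finite partition, up to null sets, into cells $\chi_i(T)$. Each $\chi_i$ is a polynomial map that is injective, with nonzero Jacobian, in the interior of $T$. A function $v$ on $\Omega$ is \emph{piecewise polynomial} if every $v\circ\chi_i$ is a polynomial. An \emph{FE space} $\cV_h$ is any nonzero finite-dimensional space of real piecewise polynomials on a fixed mesh.

Since reference cubes and prisms split into simplices, this definition covers Lagrange, discontinuous Galerkin, spectral, and isoparametric elements, as well as polynomial splines. It also covers the span of finitely many ReLU networks on a polytope.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $\cV_h$ be an FE space of dimension $n$. There are real polynomials $\varphi_1,\dots,\varphi_n$ in one variable and an integer $K_h$ such that, for every $c\in\R^n$, the set
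\[
\{v\in\cV_h:\ C_{\varphi_j}(v)=c_j,\ 1\le j\le n\}
\]
has at most $K_h$ elements. No family of fewer than $n$ polynomial Casimirs has this property.
\end{theorem}

\begin{corollary}[Exact conservation freezes FE models]\label{cor:nogo}
Let $\cV_h$ and $\varphi_1,\dots,\varphi_n$ be as in Theorem~\ref{thm:rigid}, and let $\cK$ be a connected set of inputs.
\begin{enumerate}
\item A continuous curve in $\cV_h$ that conserves $C_{\varphi_1},\dots,C_{\varphi_n}$ is constant. A discrete rollout that conserves them visits at most $K_h$ states.
\item A continuous map $\cS:\cK\to\cV_h$ whose outputs all have the same values of these Casimirs is constant.
\item A continuous map $\cS:\cK\to(\cV_h)^d$ whose outputs are measure-preserving maps $\Omega\to\Omega$ is constant.
\end{enumerate}
In the last two cases, for every target operator $\cG$ and every norm,
\[
\sup_{f\in\cK}\|\cG(f)-\cS(f)\|\ge\tfrac12\operatorname{diam}\cG(\cK).
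\]
\end{corollary}

The last bound does not depend on the mesh, the degree, or the number of parameters. Both results follow from a statement about complex coefficients.

\begin{theorem}[Vanishing moments]\label{thm:moments}
Let $v$ be a complex piecewise polynomial on a mesh of $\Omega$. If $\int_\Omega v^j\dd x=0$ for all $j\ge1$, then $v=0$.
\end{theorem}

The shape of the cells is essential. On a disc, every positive power of $x_1+\mathrm ix_2$ has integral zero. On the unit ball of $\CC^k$, the Hermitian forms $x\mapsto x^*Wx$ make up a space of quadratic polynomials of dimension $k^2$. Unitary conjugation of $W$ conserves all their Casimirs and generically has orbits of dimension $k^2-k$. This is the mechanism of Zeitlin's model, and it shows that counting equations cannot prove Theorem~\ref{thm:rigid}. The proofs are given in Appendices~\ref{app:moments} and~\ref{app:rigid}.

\subsection{A multilevel flow decoder}

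Let $d\ge2$, let $s\ge2$ be an integer, and write $\|\cdot\|_l$ for the norm of $W^{l,\infty}(\R^d)$. We consider two settings. In the \emph{periodic} setting, $\Omega$ is the unit torus and $u-\id$ is $\Z^d$-periodic. In the \emph{interior} setting, $\Omega$ is a bounded open set and $u=\id$ outside a fixed compact set $\Omega_0\subset\Omega$ with nonempty interior. In either setting, $\cA_R$ denotes the set of such $C^1$ diffeomorphisms $u$ of $\R^d$ with
\[
\det\nabla u=1,\qquad \|u-\id\|_s\le R .
\]

Let $Z_h$ be the space of divergence-free tensor-product splines on a grid of size $h$, defined in Appendix~\ref{app:tools}. Its elements are periodic in the first setting and compactly supported in $\Omega$ in the second. Write $\exp(z)$ for the time-one flow of $z\in Z_h$. On the hierarchy $h_j=h_0b^{-j}$, $1\le j\le J$, we define
\begin{equation}\label{eq:decoder}
\Dec(z)=\Dec_M\circ\cdots\circ\Dec_1,\qquad
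\Dec_i=\exp(z_{i,J})\circ\cdots\circ\exp(z_{i,1}),\qquad z_{i,j}\in Z_{h_j}.
\end{equation}
Each of the $M$ cycles $\Dec_i$ passes once from coarse to fine. The latent dimension is $N=M\sum_j\dim Z_{h_j}=O(h_J^{-d})$.

For every latent vector, $\Dec(z)$ is a volume-preserving diffeomorphism of $\Omega$. Hence $v_0\circ\Dec(z)$ has exactly the Casimirs of $v_0$. The only constraint placed on a discrete space is the linear one $\nabla\cdot z_{i,j}=0$.

\subsection{Approximation error}

Let $\cK$ be a compact convex subset of a Hilbert space $\cU$. Let $P$ be the orthogonal projection onto a finite-dimensional input space $\cU_h\subset\cU$, and let $\Enc(f)$ be the vector of coordinates of $Pf$.

\begin{theorem}[Approximation with exact conservation]\label{thm:approx}
Let $\cG:\cK\to\cA_R$ be continuous for $\|\cdot\|_0$, with modulus of continuity $\mu$, and suppose that $\cG(f_0)=\id$ for some $f_0\in\cK$. There are $M,b,h_0,C$, independent of $J$ and $\cU_h$, with the following property. For every $J\ge1$ and $\epsilon>0$, there is a ReLU processor such that the network with decoder \eqref{eq:decoder} satisfies
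\begin{equation}\label{eq:error}
\|\cG(f)-\cS_\theta(f)\|_0\le\mu(\|f-Pf\|_{\cU})+CN^{-s/d}+\epsilon,\qquad f\in\cK .
\end{equation}
The exponent is optimal: for some $R$, $\cK$, and $\cG$ satisfying these assumptions, there is $c>0$ such that any continuous map $\cK\to\R^N$, followed by any decoder, has worst-case error at least $cN^{-s/d}$.
\end{theorem}

The three terms in \eqref{eq:error} are the input, output, and processor errors, as in \cite[Thm.~1]{BB}. The output error has the same order as for unconstrained finite elements of high degree. The proof is given in Appendix~\ref{app:approx}.

\section{Examples}

\subsection{Transport of a tracer}\label{sec:tracer}

Let $\cK\subset L^2$ be the set of divergence-free fields $f$ with $\|f\|_s\le1$ that are supported in a fixed closed ball, chosen inside $\Omega_0$ in the interior setting. Let $v_0$ be Lipschitz and nonconstant on that ball. The solution of \eqref{eq:transport} at time one is $v_0\circ\exp(-f)$.

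By Corollary~\ref{cor:nogo}, a SPON that conserves the Casimirs of its discrete initial state returns the same field for every $f\in\cK$. Its worst-case error therefore stays bounded below under all refinement. Theorem~\ref{thm:approx} applies to $\cG(f)=\exp(-f)$. The prediction $v_0\circ\cS_\theta(f)$ conserves every Casimir, and its error is bounded by $\operatorname{Lip}(v_0)$ times the right-hand side of \eqref{eq:error}.

\subsection{Two-dimensional Euler flow}

Consider the vorticity equation on the torus. By Corollary~\ref{cor:nogo}, an FE semi-discretization that conserves all polynomial Casimirs has only stationary solutions. This holds whether the scheme is local or nonlocal, designed or learned.

Now let $\cK$ be a closed ball, centered at zero, of mean-zero initial vorticities in $W^{s,\infty}$, viewed in $L^2$. By classical well-posedness \cite{MB}, the inverse flow map at a fixed time satisfies the assumptions of Theorem~\ref{thm:approx} with $f_0=0$. The predictions $f\circ\cS_\theta(f)$ thus converge to the vorticity while conserving all Casimirs.

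\subsection{The Factorial Conjecture}

Let $\mathcal L$ be the linear functional on $\CC[x_0,\dots,x_d]$ with $\mathcal L(x^\alpha)=\alpha_0!\cdots\alpha_d!$. The Factorial Conjecture \cite{EWZ} asserts that $g=0$ if $\mathcal L(g^j)=0$ for all $j\ge1$. If $g$ is homogeneous of degree $k$, Dirichlet's integral gives
\[
\mathcal L(g^j)=(jk+d)!\int_Tg(1-x_1-\dots-x_d,x_1,\dots,x_d)^j\dd x .
\]
If these numbers vanish, then $g$ is zero on the hyperplane $\sum x_i=1$ by Theorem~\ref{thm:moments}, and hence everywhere. The conjecture therefore holds for homogeneous polynomials in any number of variables.

\section{Conclusions}

A polynomial FE decoder on a fixed mesh cannot carry the conservation laws of incompressible transport: any continuous model that satisfies them exactly is frozen. The obstruction lies in the output space, so no processor removes it. It disappears when the discrete spaces hold velocities and the decoder composes their flows across a hierarchy of grids. In the settings of Theorem~\ref{thm:approx}, exact conservation then costs nothing in the order of approximation.

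\paragraph{Limitations.}
Theorem~\ref{thm:rigid} concerns exact conservation and does not prevent the drift from tending to zero under refinement. It gives no explicit bound on $K_h$ or on the degrees of the $\varphi_j$. It does not cover moving meshes or non-polynomial bases. Theorem~\ref{thm:approx} bounds the latent dimension but not the size of the processor, and it does not treat flows that extend up to a wall. The flows in \eqref{eq:decoder} are exact, so an implementation conserves the Casimirs up to the error of its ODE solver.

\begin{thebibliography}{99}\small

\bibitem{AM} R.~Abramov and A.~Majda. Statistically relevant conserved quantities for truncated quasigeostrophic flow. \emph{Proc. Natl. Acad. Sci. USA} 100, 2003.

\bibitem{Arakawa} A.~Arakawa. Computational design for long-term numerical integration of the equations of fluid motion. \emph{J. Comput. Phys.} 1, 1966.

\bibitem{AGV} V.~Arnold, S.~Gusein-Zade, and A.~Varchenko. \emph{Singularities of Differentiable Maps II}. Birkh\"auser, 1988.

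\bibitem{Ayoub} J.~Ayoub. Une version relative de la conjecture des p\'eriodes de Kontsevich--Zagier. \emph{Ann. of Math.} 181, 2015.

\bibitem{Beilinson} A.~Beilinson. How to glue perverse sheaves. In \emph{Lecture Notes in Math.} 1289, 1987.

\bibitem{BBD} A.~Beilinson, J.~Bernstein, and P.~Deligne. Faisceaux pervers. \emph{Ast\'erisque} 100, 1982.

\bibitem{BB} N.~Bouziani and N.~Boull\'e. Structure-preserving operator learning. arXiv:2410.01065, 2024.

\bibitem{BRSV} A.~Buffa, J.~Rivas, G.~Sangalli, and R.~V\'azquez. Isogeometric discrete differential forms in three dimensions. \emph{SIAM J. Numer. Anal.} 49, 2011.

\bibitem{Finitude} P.~Deligne. Th\'eor\`emes de finitude en cohomologie $\ell$-adique. In \emph{SGA $4\frac12$}, Lecture Notes in Math. 569, 1977.

\bibitem{SGA7} P.~Deligne and N.~Katz. \emph{Groupes de monodromie en g\'eom\'etrie alg\'ebrique (SGA 7 II)}. Lecture Notes in Math. 340, 1973.

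\bibitem{DHM} R.~DeVore, R.~Howard, and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 1989.

\bibitem{DK} J.~Duistermaat and W.~van der Kallen. Constant terms in powers of a Laurent polynomial. \emph{Indag. Math.} 9, 1998.

\bibitem{EWZ} A.~van den Essen, D.~Wright, and W.~Zhao. On the image conjecture. \emph{J. Algebra} 340, 2011.

\bibitem{Fidon} L.~Fidon et al. Incompressible image registration using divergence-conforming B-splines. arXiv:1907.01593, 2019.

\bibitem{FPYZ} J.-P.~Fran\c{c}oise, F.~Pakovich, Y.~Yomdin, and W.~Zhao. Moment vanishing problem and positivity. \emph{Bull. Sci. Math.} 135, 2011.

\bibitem{GMV} S.~Gelfand, R.~MacPherson, and K.~Vilonen. Perverse sheaves and quivers. \emph{Duke Math. J.} 83, 1996.

\bibitem{GR} B.~Geshkovski and D.~Ruiz-Balet. Constructive conditional normalizing flows. arXiv:2602.08606, 2026.

\bibitem{Hormander} L.~H\"ormander. The boundary problems of physical geodesy. \emph{Arch. Ration. Mech. Anal.} 62, 1976.

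\bibitem{Huber} A.~Huber. The period isomorphism in tame geometry. arXiv:2204.01402, 2022.

\bibitem{Lax} P.~Lax. Approximation of measure preserving transformations. \emph{Comm. Pure Appl. Math.} 24, 1971.

\bibitem{LS} D.~Liu and X.~Sun. The factorial conjecture and images of locally nilpotent derivations. \emph{Bull. Aust. Math. Soc.} 101, 2020.

\bibitem{MB} A.~Majda and A.~Bertozzi. \emph{Vorticity and Incompressible Flow}. Cambridge University Press, 2002.

\bibitem{McLachlan} R.~McLachlan. Spatial discretization of partial differential equations with integrals. \emph{IMA J. Numer. Anal.} 23, 2003.

\bibitem{MV} K.~Modin and M.~Viviani. A Casimir preserving scheme for long-time simulation of spherical ideal hydrodynamics. \emph{J. Fluid Mech.} 884, 2020.

\bibitem{PM} F.~Pakovich and M.~Muzychuk. Solution of the polynomial moment problem. \emph{Proc. Lond. Math. Soc.} 99, 2009.

\bibitem{TBN} S.~Taylor, A.~Bihlo, and J.-C.~Nave. Diffeomorphic neural operator learning. arXiv:2508.06690, 2025.

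\bibitem{Verdier} J.-L.~Verdier. Stratifications de Whitney et th\'eor\`eme de Bertini--Sard. \emph{Invent. Math.} 36, 1976.

\bibitem{Zeitlin} V.~Zeitlin. Finite-mode analogs of 2D ideal hydrodynamics: coadjoint orbits and local canonical structure. \emph{Physica D} 49, 1991.

\bibitem{Zheng} W.~Zheng. Sur la cohomologie des faisceaux $\ell$-adiques entiers sur les corps locaux. \emph{Bull. Soc. Math. France} 136, 2008.

\end{thebibliography}

\appendix

\section{Vanishing moments proof}\label{app:moments}

We derive Theorem~\ref{thm:moments} from the following statement.

\begin{proposition}\label{prop:cauchy}
Let $v_1,\dots,v_r,\rho_1,\dots,\rho_r\in\CC[x_1,\dots,x_d]$, with every $v_i$ nonconstant. Suppose that
\[
I(w)=\sum_{i=1}^r\int_T\frac{\rho_i(x)}{w-v_i(x)}\dd x
\]
agrees with a rational function for large $|w|$. Then $\sum_i\int_T\rho_i\dd x=0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
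Put $v_i=v\circ\chi_i$ and $\rho_i=\pm\det\nabla\chi_i$, with the sign that makes $\rho_i\geq0$ on $T$. The hypothesis gives $\int_\Omega(w-v)^{-1}\dd x=|\Omega|/w$ for large $|w|$. A cell on which $v$ is constant contributes a rational function. The sum over the other cells is therefore rational, and their total volume is zero by Proposition~\ref{prop:cauchy}. Hence $v$ equals a constant $a_i$ on each cell, and $\sum_i|\chi_i(T)|/(w-a_i)=|\Omega|/w$. The residues on the left are positive and cannot cancel, so every $a_i$ is zero.
\end{proof}

To prove the proposition, we split the simplices into chains attached to the singular values of $v$. Rationality forces the periods of their boundaries to vanish. An arithmetic lemma then shows that no part of the integral can be hidden at infinity.

\subsection{Decomposition of the simplices}

We may assume that all coefficients are algebraic numbers. Indeed, $I$ is rational exactly when there is a monic polynomial $q$ with
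\[
\sum_i\int_Tv_i^j\,q(v_i)\rho_i\dd x=0\qquad(j\ge0).
\]
For fixed degrees, these are polynomial equations over $\Q$ in the coefficients of $v_i$, $\rho_i$, and $q$. A counterexample also satisfies finitely many inequations, which say that each $v_i$ is nonconstant and that $\sum_i\int_T\rho_i\ne0$. By the Nullstellensatz, a complex counterexample gives one over $\overline\Q$.

Let $X$ be the disjoint union of $r$ copies of $\CC^d$. Let $Y\subset X$ consist, in each copy, of the $d+1$ complex hyperplanes spanned by the facets of $T$. On the $i$-th copy set $v=v_i$ and $\omega=\rho_i\dd x_1\wedge\dots\wedge\mathrm dx_d$. The copies of $T$ define a class $\Gamma\in H_d(X,Y;\Q)$, and we must prove that $\int_\Gamma\omega=0$.

We represent homology classes by compact semialgebraic chains. Integrals over such chains converge absolutely and obey Stokes' formula \cite[Cor.~5.14, Prop.~6.1]{Huber}. A holomorphic $d$-form is closed and integrates to zero over any chain inside a complex hypersurface. Its integral is therefore well defined on homology relative to a hypersurface.

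For $A'\subset A\subset\CC$, write
\[
X_A=v^{-1}(A),\qquad Y_A=Y\cap X_A,\qquad \cH(A,A')=H_d(X_A,X_{A'}\cup Y_A;\Q).
\]
There is a nonempty finite set $B\subset\overline\Q$ outside which $v:(X,Y)\to\CC$ is a locally trivial fibration of pairs \cite{Verdier}. We include in $B$ the critical values of $v$ on $X$ and on all intersections of the hyperplanes. Choose disjoint closed discs $\Delta_b$ of small radius $\delta$ centered at the points $b\in B$, and a base point $z$ outside them. Join each $b+\delta$ to $z$ by a simple polygonal arc $\gamma_b$ outside the discs, so that the arcs meet only at $z$. Set
\[
H=H_{d-1}(X_z,Y_z;\Q),\qquad E_b=\cH(\Delta_b,b+\delta).
\]
We identify the fibers over $b+\delta$ and $z$ by transport along $\gamma_b$. The boundary map is $\partial_b:E_b\to H$. Carrying a cycle once around $\partial\Delta_b$ defines $\tau_b:H\to E_b$, and the monodromy around $b$ is $1+\partial_b\tau_b$.

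The plane deformation retracts onto $D=\bigcup_b(\Delta_b\cup\gamma_b)$. Lifting this retraction and using excision gives $\cH(\CC,z)=\bigoplus_bE_b$. Let $(e_b)_{b\in B}$ be the image of $\Gamma$. We define two subspaces:
\begin{itemize}
\item $L\subset H$ is the smallest subspace that contains every $\partial_be_b$ and is stable under every $\partial_b\tau_b$.
\item $E_b^{\seg}\subset E_b$ is the image of $\cH([b,b+\delta],b+\delta)$. These classes have compact representatives over a segment. As $v$ need not be proper, $E_b^{\seg}$ may be smaller than $E_b$.
\end{itemize}

\subsection{Periods}

For $\eta\in H$, let $p_\eta(\zeta)=\int_{\eta(\zeta)}\omega/\mathrm dv$, where $\eta(\zeta)$ is the transport of $\eta$ to the fiber over $\zeta$. This is a multivalued holomorphic function on $\CC\setminus B$. For $e\in E_b$ and a polynomial $\varphi$, the Gelfand--Leray formula \cite[Ch.~10]{AGV} gives
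\begin{equation}\label{eq:GL}
\frac{\mathrm d}{\mathrm d\zeta}\int_{e(\zeta)}\varphi(v)\,\omega=\varphi(\zeta)\,p_{\partial_be}(\zeta),
\qquad
\int_{\tau_b\eta}\omega=\int_{\partial\Delta_b}p_\eta(\zeta)\dd\zeta .
\end{equation}
Here $e(\zeta)$ is obtained by extending $e$ until its boundary lies in $X_\zeta\cup Y$.

\begin{lemma}\label{lem:periods}
If $I$ is rational, then $p_\eta\equiv0$ for every $\eta\in L$.
\end{lemma}

\begin{proof}
Fix a chain over $\Delta_b$ that represents $e_b$. By \eqref{eq:GL}, for every polynomial $\varphi$,
\begin{equation}\label{eq:split}
\int_\Gamma\varphi(v)\,\omega=\sum_{b\in B}\left(\int_{e_b}\varphi(v)\,\omega+\int_{\gamma_b}\varphi(\zeta)\,p_{\partial_be_b}(\zeta)\dd\zeta\right).
\end{equation}
Summing a geometric series gives, for large $|w|$,
\[
I(w)=\sum_{b\in B}\left(\int_{e_b}\frac{\omega}{w-v}+\int_{\gamma_b}\frac{p_{\partial_be_b}(\zeta)}{w-\zeta}\dd\zeta\right).
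\]
The right-hand side is holomorphic on the connected set $\CC\setminus D$, so it equals a rational function there. Its jump across $\gamma_b$ is $\pm2\pi\mathrm i\,p_{\partial_be_b}$ by the Plemelj formula. Hence $p_{\partial_be_b}\equiv0$. Finally, the subspace $\{\eta:p_\eta\equiv0\}$ is stable under monodromy by analytic continuation, so it contains $L$.
\end{proof}

\subsection{Cycles at infinity}

The next lemma does not involve $\omega$. It is the step that fails for a disc.

\begin{lemma}\label{lem:galois}
For every $b\in B$, we have $e_b\in E_b^{\seg}+\tau_b(L)$.
\end{lemma}

We first state the results used in its proof. Translate $v$ so that $b=0$. Let $\KK$ be a number field that contains $B$ and the coefficients of $v$, and let $G_\KK$ be its absolute Galois group. The absolute Galois group $G$ of $\KK((t))$ maps onto $G_\KK$, with the inertia group as kernel. Fix a prime $\ell$. We use cohomology over $\overline\Q$ with coefficients in $\Q_\ell$, and identify it with singular cohomology.

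For a constructible complex $\cF$ on a variety mapping to the line, let $i$ and $j$ be the inclusions of the zero fiber and of its complement. Let $\Psi\cF$ be the complex of nearby cycles, and put $\Phi\cF=\operatorname{Cone}(i^*\cF\to\Psi\cF)[-1]$. A subscript $1$ denotes the direct summand on which inertia acts unipotently, and $(-1)$ denotes a Tate twist.

\begin{description}
\item[(F1)] The complexes $\Psi\cF$ and $\Phi\cF$ agree with their topological counterparts. If $\cF$ is defined over $\KK$, they carry an action of $G$, and the base change map $\Phi Rv_*\cF\to R\Gamma(X_0,\Phi\cF)$ is equivariant \cite[XIII, XIV]{SGA7}. Variation gives an equivariant distinguished triangle \cite{Beilinson}
\[
i^!\cF\longrightarrow\Phi_1\cF\longrightarrow\Psi_1\cF(-1)[-1].
\]

\item[(F2)] Perverse sheaves $\cM$ on $\CC$ that are locally constant outside $B$ are equivalent to diagrams of maps $W\rightleftarrows W_b$, $b\in B$, with invertible monodromies \cite{GMV}. Here $W$ is the stalk at $z$ in degree $-1$, and $W_b$ is the space of vanishing cycles at $b$. The complex $W\to\bigoplus_bW_b$, in degrees $-1$ and $0$, computes $H^*(\CC,\cM)$. An $\ell$-adic perverse sheaf and its topological counterpart have the same subobjects \cite[\S6.1]{BBD}.

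\item[(F3)] Consider a complex on a variety over $\KK$ obtained from constant sheaves by pullbacks, derived direct images, and extensions by zero. At all but finitely many primes of $\KK$, the eigenvalues of geometric Frobenius on its cohomology are algebraic integers. This combines generic base change \cite{Finitude} with Deligne's integrality theorem \cite[XXI, \S5]{SGA7}, completed in \cite{Zheng}.
\end{description}

\begin{proof}[Proof of Lemma~\ref{lem:galois}]
It suffices to prove the claim after tensoring with $\Q_\ell$. Let $\cF$ be the extension by zero of the constant sheaf on $X\setminus Y$, so that $H^*(X,\cF)=H^*(X,Y)$. The topological description of vanishing cycles gives
\[
E_0^*=H^d(\Phi Rv_*\cF).
\]
Nearby cycles can be computed along a ray, and $(X_{(0,\delta]},Y_{(0,\delta]})$ retracts onto $(X_\delta,Y_\delta)$. Therefore
\[
\cH([0,\delta],\delta)^*=H^d(X_{[0,\delta]},X_{(0,\delta]};\cF)=H^d(X_0,\Phi\cF).
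\]
The restriction $\beta:E_0^*\to H^d(X_0,\Phi\cF)$ is the base change map. It is $G$-equivariant by (F1), and $\ker\beta=(E_0^{\seg})^\perp$.

\medskip\noindent\emph{Step 1: $\ker\beta$ has no trivial composition factor.}
Only its unipotent summand could contain one. Put $\Lambda=H^d_{X_0}(X,\cF)$. This group equals both $H^d(i^!Rv_*\cF)$ and $H^d(X_0,i^!\cF)$. Applying (F1) to $Rv_*\cF$ and to $\cF$ gives two exact sequences,
\begin{gather*}
\Lambda\xrightarrow{\ \alpha\ }(E_0^*)_1\longrightarrow H^{d-1}(\Psi_1Rv_*\cF)(-1),\\
H^{d-2}(X_0,\Psi_1\cF)(-1)\longrightarrow\Lambda\xrightarrow{\ \beta\alpha\ }H^d(X_0,\Phi\cF).
\end{gather*}
The last map is $\beta\alpha$ because both maps out of $\Lambda$ are restrictions from the pair $(X_{\Delta_0},X_{\Delta_0\setminus\{0\}})$. Every composition factor of $(\ker\beta)_1$ thus occurs in $V(-1)$, where $V$ is $H^{d-1}(\Psi_1Rv_*\cF)$ or $H^{d-2}(X_0,\Psi_1\cF)$.

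Let $\nu:V\to V(-1)$ be the logarithm of monodromy. Then $\nu^k$ embeds $\ker\nu^{k+1}/\ker\nu^k$ in $(\ker\nu)(-k)$. By the Wang sequence, $\ker\nu$ is a quotient of
\[
H^{d-1}(i^*Rj_*j^*Rv_*\cF)\qquad\text{or}\qquad H^{d-2}(X_0,i^*Rj_*j^*\cF),
\]
respectively, and (F3) applies to both groups. Choose a prime allowed by (F3), with residue field of cardinality $q_0$. The composition factors of $V(-1)$ are then representations of $G_\KK$ whose Frobenius eigenvalues are $q_0$ times algebraic integers. None of these numbers equals $1$.

\medskip\noindent\emph{Step 2: $\Gamma$ is Galois invariant.}
The sheaf $\cF$ has a resolution by the constant sheaves on $X$ and on the intersections of the hyperplanes of $Y$. The nonempty intersections are affine spaces defined over $\Q$. Their cohomology is $\Q_\ell$ in degree zero, with trivial action. Hence $G_\KK$ acts trivially on $H^d(X,\cF)$, and $\Gamma$ is an invariant functional on this group.

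\medskip\noindent\emph{Step 3: $(\tau_0L)^\perp$ is $G$-stable, and $e_0$ is an invariant functional on it.}
The complex $\cF[d]$ is perverse and $v$ is affine. By Artin's theorem \cite[\S4.1]{BBD}, $Rv_*\cF$ has no perverse cohomology above degree $d$. Put $\cM={}^pH^d(Rv_*\cF)$, which is defined over $\KK$. By (F2), perverse sheaves on the line have no cohomology in positive degrees, so $H^0(\CC,\cM)=H^d(X,\cF)$. The diagram of $\cM$ is dual to $(H,E_b,\partial_b,\tau_b)$. The functional $\Gamma$ pulls back to $(e_b)_b$ under the surjection $\bigoplus_bE_b^*\to H^0(\CC,\cM)$.

Let $\cM'\subset\cM''\subset\cM$ be the annihilators of the subdiagrams
\[
\bigl(L,\ \Q_\ell e_b+\tau_bL\bigr)\qquad\text{and}\qquad\bigl(L,\ \tau_bL\bigr),
\]
respectively. The first subdiagram is the smallest one that contains every $e_b$. Thus $\cM'$ is the largest perverse subsheaf of $\cM$ on whose $H^0$ the functional $\Gamma$ vanishes. The second is the smallest subdiagram with generic stalk $L$. Thus $\cM''/\cM'$ is the largest perverse subsheaf of $\cM/\cM'$ with finite support.

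These descriptions involve only $\cM$ and $\Gamma$. By Step 2, both subsheaves are stable under Galois conjugation. In particular, $\Phi\cM''=(\tau_0L)^\perp$ is $G$-stable. Since $H^0(\CC,\cdot)$ is right exact, $\Gamma$ descends to an invariant functional on $H^0(\CC,\cM/\cM')$. We pull it back to $H^0(\CC,\cM''/\cM')$, which is the direct sum of the stalks of $\cM''/\cM'$. The stalk at $0$ is the $G$-module $\Phi\cM''/\Phi\cM'$, and the functional on it is the pairing with $e_0$. This proves the claim.

\medskip\noindent\emph{Conclusion.}
By Step 3, $e_0$ is an invariant functional on the $G$-module
\[
\ker\beta\cap(\tau_0L)^\perp=(E_0^{\seg}+\tau_0L)^\perp .
\]
By Step 1, this module has no trivial quotient. The functional is therefore zero, which means that $e_0\in E_0^{\seg}+\tau_0L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cauchy}]
Lemma~\ref{lem:periods} and \eqref{eq:split} give $\int_\Gamma\omega=\sum_b\int_{e_b}\omega$. Fix $b$ and translate it to $0$. By Lemma~\ref{lem:galois}, $e_0=e+\tau_0\eta$ with $e\in E_0^{\seg}$ and $\eta\in L$. By \eqref{eq:GL} and Lemma~\ref{lem:periods}, $\int_{\tau_0\eta}\omega=0$.

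Represent $e$ by a compact semialgebraic chain $c$ in $X_{[0,\delta]}$. For $0<t\le\delta$, its part $c_t$ over $[0,t]$ represents $e(t)$. Since $\partial_0e=\partial_0e_0-\partial_0\tau_0\eta$ lies in $L$, \eqref{eq:GL} shows that $\int_{c_t}\omega$ does not depend on $t$. As $t\to0$, it tends to $\int_{c\cap X_0}\omega$ by dominated convergence. This limit is zero: $v$ is nonconstant on each component, so $X_0$ is a complex hypersurface. Hence $\int_{e_0}\omega=0$.
\end{proof}

\section{Rigidity proof}\label{app:rigid}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
We use Hilbert's null-cone argument. Let $S$ be the ring of real polynomial functions on $\cV_h$. The moment $m_j(v)=\int_\Omega v^j\dd x$ is a homogeneous element of $S$ of degree $j$. By Theorem~\ref{thm:moments}, the $m_j$, $j\geq1$, have no common complex zero other than the origin. By the Nullstellensatz and the basis theorem, there are $k$ and $a$ such that the ideal $(m_1,\dots,m_k)$ contains all monomials of degree at least $a$. Induction on the degree shows that the monomials of degree less than $a$ generate $S$ as a module over $S'=\R[m_1,\dots,m_k]$. In particular, $S'$ has Krull dimension $n$.

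By Noether normalization over an infinite field, $S'$ is a finite module over the subring generated by $n$ real linear combinations of $m_1,\dots,m_k$. These combinations are Casimirs $C_{\varphi_1},\dots,C_{\varphi_n}$. Hence $S$ has a finite number $K_h$ of generators as a module over $\R[C_{\varphi_1},\dots,C_{\varphi_n}]$. For every $c$, the algebra $S/(C_{\varphi_1}-c_1,\dots,C_{\varphi_n}-c_n)$ then has dimension at most $K_h$. Evaluations at distinct points of the level set are linearly independent functionals on this algebra, so there are at most $K_h$ such points.

Finally, consider fewer than $n$ polynomial functions on $\cV_h$. Near a point where their Jacobian has maximal rank, their common level sets have positive dimension by the constant rank theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nogo}]
A continuous map from a connected set to a finite set is constant. Together with Theorem~\ref{thm:rigid}, this gives the first two claims. If $u:\Omega\to\Omega$ preserves measure, then $C_\varphi(u_i)=\int_\Omega\varphi(x_i)\dd x$ for each component $u_i$, so the third claim follows from the second. The error bound is the triangle inequality.
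\end{proof}

\section{Approximation theory proof}\label{app:approx}

Throughout this appendix, $m=s+1$, and every grid size $h$ is the reciprocal of a positive integer.

\subsection{Splines, fluxes, and flows}\label{app:tools}

Let $B_p$ be the $p$-fold convolution of the indicator of $[-\frac12,\frac12]$. Take $p=m+2$, so that $B_p\in C^m$. Choose $\kappa\in C_c^\infty(\R)$ such that $\kappa*B_{p+1}*g=g$ for polynomials $g$ of degree less than $m$. Define
\[
Q^0g=\sum_{i\in\Z}(\kappa*g)(i)\,B_{p+1}(\cdot-i),\qquad
Q^1g=\sum_{i\in\Z+1/2}(\kappa*B_1*g)(i)\,B_p(\cdot-i).
\]
By Poisson summation, both operators reproduce polynomials of degree less than $m$. The identity $B_{p+1}'=B_p(\cdot+\frac12)-B_p(\cdot-\frac12)$ gives $(Q^0g)'=Q^1g'$.

Let $\Pi_1$ act on the $a$-th component of a vector field by $Q^0$ in the variable $x_a$ and by $Q^1$ in the other variables. Let $\Pi_h$ be its rescaling to the grid of size $h$. We let $Z_h$ consist of the divergence-free fields in this spline space that are periodic, or compactly supported in $\Omega$, according to the setting. Then $\dim Z_h\le Ch^{-d}$. The operator $\Pi_h$ preserves periodicity and vanishing divergence, and it enlarges supports by $O(h)$. Locality and Taylor's formula give
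\begin{equation}\label{eq:spline}
\|\Pi_hg\|_l\le Ch^{-l}\|g\|_0,\qquad\|g-\Pi_hg\|_l\le Ch^{m-l}\|g\|_m,\qquad0\le l\le m .
\end{equation}

The displacement of a volume-preserving map need not be divergence-free. We replace it by the flux of the straight-line motion, a construction familiar from optimal transport.

\begin{lemma}\label{lem:flux}
Let $\id+r$ be a volume-preserving $C^1$ diffeomorphism, with $\|r\|_1$ smaller than a constant depending on $d$. The field
\[
F_r=\int_0^1\frac{r}{\det(I+t\nabla r)}\circ(\id+tr)^{-1}\dd t
\]
is divergence-free, vanishes outside $\operatorname{supp}r$, and satisfies $\|F_r-r\|_0\le C\|r\|_0\|r\|_1$.
\end{lemma}

\begin{proof}
For a smooth compactly supported field $\xi$, a change of variables gives
\begin{equation}\label{eq:flux}
\int F_r\cdot\xi\dd y=\int_0^1\!\!\int r(x)\cdot\xi(x+tr(x))\dd x\dd t .
\end{equation}
For $\xi=\nabla\phi$, with $\phi$ compactly supported, the right-hand side is $\int(\phi\circ(\id+r)-\phi)\dd x=0$. The other claims hold because $(\id+tr)^{-1}$ fixes the points outside $\operatorname{supp}r$ and moves each point by at most $\|r\|_0$, while $\det(I+t\nabla r)=1+O(\|r\|_1)$.
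\end{proof}

We also use the following standard estimates, valid when $\|\psi-\id\|_1$ and $\|z\|_1$ are bounded:
\begin{gather}
\|g\circ\psi\|_m\le C\bigl(\|g\|_m+\|g\|_1\|\psi-\id\|_m\bigr),\qquad
\|g\|_1\le C\bigl(h^{-1}\|g\|_0+h^{m-1}\|g\|_m\bigr),\label{eq:tame}\\
\|\exp(z)-\id\|_m\le C\|z\|_m,\qquad
\|\exp(z)-\id-z\|_0\le C\|z\|_0\|z\|_1 .\label{eq:flow}
\end{gather}
See \cite[App.~A]{Hormander} for \eqref{eq:tame}. The estimates \eqref{eq:flow} follow from the integral equation of the flow, \eqref{eq:tame}, and Gr\"onwall's inequality.

\subsection{One cycle}

\begin{proposition}\label{prop:cycle}
For every $R'$ there are $A$, $b$, and $h_0$ with the following property. For $w\in\cA_{R'}$ with $\|w-\id\|_1\le h_0^s$, there are fields $z_j\in Z_{h_j}$, depending continuously on $w$ for $\|\cdot\|_0$, such that
\[
\|w-\exp(z_J)\circ\cdots\circ\exp(z_1)\|_0\le Ah_J^s\qquad(J\ge1).
\]
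\end{proposition}

\begin{proof}
Starting from $\psi_0=\id$, define
\[
r_j=w\circ\psi_j-\id,\qquad z_{j+1}=\Pi_{h_{j+1}}F_{r_j},\qquad\psi_{j+1}=\psi_j\circ\exp(-z_{j+1}).
\]
The constants $C$ below depend only on $d$, $s$, and $R'$. We choose $A\geq2$ larger than all of them, then an integer $b\ge A$, and then $h_0$ small in terms of $A$ and $b$. We prove by induction that
\begin{equation}\label{eq:induction}
\|r_j\|_l\le Ah_j^{s-l}\ \ (l=0,1),\qquad
\|\psi_j-\id\|_m\le\frac A{h_j},\qquad
\|z_i\|_1\le2Ah_{i-1}^{s-1}\ \ (1\le i\le j).
\end{equation}
These bounds hold for $j=0$. The last one gives $\sum_{i\le j}\|z_i\|_1\le4Ah_0$, and hence $\|\psi_j-\id\|_1\le1$.

Assume \eqref{eq:induction} and put $h=h_{j+1}$, so that $A/h_j\le1/h$. Mollify $w-\id$ at scale $h$ with a kernel that has enough vanishing moments. This gives a map $\tilde w$ with
\[
\|w-\tilde w\|_l\le Ch^{s-l}\ \ (l=0,1),\qquad\|\tilde w-\id\|_1\le C,\qquad\|\tilde w-\id\|_m\le C/h .
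\]
By the chain rule and \eqref{eq:tame}, the field $g=\tilde w\circ\psi_j-\id$ satisfies
\[
\|r_j-g\|_l\le Ch^{s-l}\ \ (l=0,1),\qquad\|g\|_m\le C(1/h+A/h_j)\le C/h .
\]
For small $h_0$ we have $A^2h_j^{2s-1}\le h^s$. Lemma~\ref{lem:flux} then gives $\|F_{r_j}-g\|_0\le Ch^s$. Write $z=z_{j+1}=\Pi_hg+\Pi_h(F_{r_j}-g)$. By \eqref{eq:spline}, $\|z-g\|_l\le Ch^{s-l}$ for $0\le l\le m$. Consequently
\[
\|z-r_j\|_l\le Ch^{s-l},\quad\|z\|_l\le2Ah_j^{s-l}\quad(l=0,1),\qquad\|z\|_m\le C/h .
\]
This proves the third bound of \eqref{eq:induction} at level $j+1$. The second follows from \eqref{eq:tame} and \eqref{eq:flow}:
\[
\|\psi_{j+1}-\id\|_m\le C(A/h_j+\|z\|_m)\le C/h .
\]
For the first, note that $r_{j+1}=\exp(-z)-\id+r_j\circ\exp(-z)$. By \eqref{eq:flow},
\[
\|r_{j+1}\|_0\le\|r_j-z\|_0+C\|z\|_0\bigl(\|z\|_1+\|r_j\|_1\bigr)\le Ch^s .
\]
The field $g'=\tilde w\circ\psi_{j+1}-\id$ satisfies $\|r_{j+1}-g'\|_l\le Ch^{s-l}$ for $l=0,1$, and $\|g'\|_m\le C/h$. Thus $\|g'\|_0\le Ch^s$, and the interpolation estimate in \eqref{eq:tame} gives $\|g'\|_1\le Ch^{s-1}$. Therefore $\|r_{j+1}\|_1\le Ch^{s-1}$, which closes the induction.

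In the interior setting, all supports stay within distance $C\sum_jh_j\le Ch_0$ of $\Omega_0$. They are therefore compact in $\Omega$ for small $h_0$, and $z_j\in Z_{h_j}$. The spline coefficients of $z_{j+1}$ are integrals of the form \eqref{eq:flux}, which are continuous in $r_j$ for $\|\cdot\|_0$. Continuity in $w$ follows by induction. Finally, $\psi_J^{-1}=\exp(z_J)\circ\cdots\circ\exp(z_1)$ and $w-\psi_J^{-1}=r_J\circ\psi_J^{-1}$.
\end{proof}

\subsection{Proof of the error bounds}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
For $f\in\cK$, put
\[
u_i=\cG\bigl(f_0+\tfrac iM(f-f_0)\bigr),\qquad w_i=u_i\circ u_{i-1}^{-1}.
\]
Then $\cG(f)=w_M\circ\cdots\circ w_1$. Since $\det\nabla u_i=1$, the cofactor formula and the chain rule show that $w_i\in\cA_{R'}$, with $R'$ depending only on $d$, $s$, and $R$. Moreover,
\[
\|w_i-\id\|_0=\|u_i-u_{i-1}\|_0\le\mu(\operatorname{diam}\cK/M).
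\]
By the inequality $\|g\|_1^2\le C\|g\|_0\|g\|_2$, we can fix $M$ so large that Proposition~\ref{prop:cycle} applies to every $w_i$ and every $f$. The $w_i$ are uniformly Lipschitz, so the errors of the $M$ cycles combine with a constant independent of $J$. Since $N\le Ch_J^{-d}$, we obtain a continuous map $z:\cK\to\R^N$ with
\[
\|\cG(f)-\Dec(z(f))\|_0\le Ch_J^s\le CN^{-s/d}.
\]

Let $\pi:\cU\to\cK$ be the nearest-point projection. It is nonexpansive, so $\|\pi(Pf)-f\|_{\cU}\le\|Pf-f\|_{\cU}$. The map $\Enc(f)\mapsto z(\pi(Pf))$ is continuous on a compact subset of a Euclidean space, and is therefore a uniform limit of ReLU networks. As $\Dec$ is uniformly continuous on bounded sets, \eqref{eq:error} follows.

For the lower bound we follow \cite{DHM}. Take $\cK$ as in Section~\ref{sec:tracer} and $\cG(f)=\exp(f)$. The set $\cK$ is convex and compact in the uniform norm, so its uniform and $L^2$ topologies agree. The assumptions thus hold with $f_0=0$. Fix a nonzero smooth divergence-free field $\xi$ supported in the unit ball. Inside the ball that defines $\cK$, choose $N+1$ disjoint balls with centers $x_i$ and radius $\delta$, where $cN^{-1/d}\le\delta\le1$. For a small constant $\lambda>0$, the fields
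\[
f_a=\lambda\delta^s\sum_{i=1}^{N+1}a_i\,\xi\Bigl(\frac{\cdot-x_i}{\delta}\Bigr),\qquad\max_i|a_i|=1,
\]
belong to $\cK$. By the Borsuk--Ulam theorem, any continuous map $\cK\to\R^N$ takes the same value at some pair $f_a$ and $-f_a$. By \eqref{eq:flow}, for small $\lambda$,
\[
\|\exp(f_a)-\exp(-f_a)\|_0\ge2\|f_a\|_0-C\|f_a\|_0\|f_a\|_1\ge\|f_a\|_0\ge cN^{-s/d}.
\]
The decoder returns the same output for both inputs, so its error on one of them is at least half of this distance.
\end{proof}

\end{document}
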